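\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\core{\mathrm{core}}
\def\cl{\mathrm{cl}}

\begin{document}

\title{A Unique Equal-Variance Fit Identifies a Generic Gaussian Structural Equation Model on Any Mixed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a Gaussian structural equation model with equal error variances that fits a distribution in exactly one way is correct. Specifically, let three or more observed variables come from a linear system with generic edge parameters. The system may have dependent errors, bows, feedback, hidden variables and unequal error variances. We prove that if an equal-variance model on any mixed graph fits the observed covariance matrix an odd number of times, then the true equations are one of the fits. It is enough that the model requires each error variance to be shared by three variables. Hence, an equal-variance system that is identifiable when its graph is known is also identifiable when its graph is unknown. This covers all half-trek identifiable graphs and all Andersson-Madigan-Perlman chain graphs. For the latter, it proves the generic form of a claim by \citet{Pena2018a}, which we show to be false under faithfulness alone. We also prove that a penalized likelihood score recovers the true graph whenever its parameters are identifiable, and detects when they are not.
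\end{abstract}

\section{PRELIMINARIES}

Let $X=\{X_1,\ldots,X_p\}$ be the observed variables, with $p \geq 3$. We often refer to a variable by its index. A \emph{mixed graph} has directed and undirected edges but no self-loops. Two nodes may be joined by any subset of the edges $j \ra k$, $j \la k$ and $j - k$, and directed cycles are allowed. A \emph{bow} is a pair of nodes joined by both a directed and an undirected edge. A \emph{chain graph} (CG) is a mixed graph with at most one edge per pair and no semidirected cycle. In particular, a CG is bow-free and acyclic.

A \emph{structural equation model} (SEM) is a system
\begin{equation}\label{eq:sem}
X_j=\sum_{k \neq j} \beta_{jk} X_k + N_j, \qquad N \sim \mathcal{N}(0,\Omega),
\end{equation}
where $B=(\beta_{jk})$ is real with zero diagonal, $I-B$ is invertible, and $\Omega$ is positive definite. We identify the SEM with the pair $(B,\Omega)$. Its covariance matrix is $(I-B)^{-1}\Omega(I-B)^{-T}$. The SEM is \emph{compatible} with a mixed graph $G$ if $\beta_{jk}=0$ whenever $k \ra j$ is not in $G$ and, whenever $j-k$ is not in $G$,
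\[
(\Omega^{-1})_{jk}=0 \quad \text{(concentration reading)} \qquad \text{or} \qquad \Omega_{jk}=0 \quad \text{(covariance reading)}.
\]
The concentration reading is that of AMP CGs \citep{Andersson2001} and of their extension by \citet{Pena2016}. The covariance reading is that of path diagrams, where our undirected edges are drawn bidirected. We fix one of the readings. All our results hold for either, unless we say otherwise. The \emph{graph of} a SEM is the smallest graph compatible with it.

Each edge carries one \emph{edge parameter}. For $k \ra j$ it is $\beta_{jk}$. For $j-k$ it is the partial correlation of $N_j$ and $N_k$ given the other errors (concentration reading), or their correlation (covariance reading). Collect the parameters of the undirected edges in a symmetric matrix $T$ with zero diagonal, and let $\sigma_j^2=\Omega_{jj}$. Under the two readings we have, respectively,
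\begin{equation}\label{eq:omega}
\Omega_{jk}=\frac{\sigma_j\sigma_k W_{jk}}{\sqrt{W_{jj}}\sqrt{W_{kk}}} \ \text{ with } W=(I-T)^{-1}, \qquad \text{and} \qquad \Omega_{jk}=\sigma_j\sigma_k (I+T)_{jk}.
\end{equation}
A SEM is \emph{generic} if the edge parameters of its graph are algebraically independent over the field generated by $\Q$ and the $\sigma_j$. This field is countable. Therefore, for every graph and every choice of error variances, edge parameters drawn from a density give a generic SEM with probability 1.

A \emph{model} is a pair $M=(G,\Pi)$, where $G$ is a mixed graph over $X$ and $\Pi$ is a partition of $X$ into blocks of size at least three. A SEM \emph{belongs} to $M$ if it is compatible with $G$ and its error variances are equal within each block. The usual equal variances assumption is the case of a single block. Partitions of the error variances were introduced by \citet{WuDrton2023} for directed acyclic graphs (DAGs). A \emph{fit} of $M$ to a positive definite matrix $\Sigma$ is a SEM that belongs to $M$ and has covariance matrix $\Sigma$. The \emph{free parameters} of $M$ are its edge parameters and one variance per block. We denote their number by $q(M)$.

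We say that $M$ is \emph{identified} if, for almost all values of the free parameters, the resulting SEM is the only fit of $M$ to its covariance matrix. This is the classical notion of parameter identification. It presupposes that the graph is known, and involves no other graph. The following lemma supplies many identified models.

\begin{lemma}\label{lem:examples}
Let $M=(G,\Pi)$ be a model.
\begin{enumerate}
\item[(a)] Suppose that, with unrestricted error variances, almost every SEM compatible with $G$ is the only such SEM with its covariance matrix. Then, $M$ is identified.
\item[(b)] Under the concentration reading, if $G$ is bow-free and acyclic then $M$ has at most one fit to any $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescaling each $X_j$ by $\delta_j>0$ multiplies $\sigma_j$ by $\delta_j$ and $\beta_{jk}$ by $\delta_j/\delta_k$, and leaves $T$ unchanged. It preserves the set of exceptional SEMs. Thus, the slices of this set at different vectors of error variances are linear images of one another. Some slice is null by Fubini's theorem, and so all of them are.

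(b) Let $(B,\Omega)$ be a fit, and let $m_k$ be the $k$-th column of $(I-B)^{-1}$. Then $m_k=e_k+\sum_c \beta_{ck}m_c$, where $e_k$ is a unit vector and $c$ ranges over the children of $k$ in $G$. For each child, $m_k^T\Sigma^{-1}m_c=(\Omega^{-1})_{kc}=0$ because $G$ has no bow. So $m_k$ is the residual of $e_k$ after projection on the vectors $m_c$ in the inner product $\Sigma^{-1}$. By induction in reverse topological order, $\Sigma$ determines every $m_k$, and hence $B$ and $\Omega$.
\end{proof}

Under the covariance reading, part (a) applies to all bow-free acyclic graphs \citep{BritoPearl2002}. More generally, it applies to all graphs that satisfy the half-trek criterion of \citet{Foygel2012}, which can be checked in polynomial time and admits both bows and cycles.

\section{IDENTIFIABILITY}

Consider a SEM $(B^0,\Omega^0)$ with graph $G_0$ over $X \cup L$, where $L$ is a possibly empty finite set of hidden variables. We call it the \emph{true} SEM, and we say that it generates the covariance matrix $\Sigma$ of $X$. From now on, $\sigma_j^2$ denotes the true error variances. If no hidden variable is a parent of an observed one, then the equations for the observed variables form a SEM $(B^0_{XX},\Omega^0_{XX})$ with covariance matrix $\Sigma$. We call it the \emph{margin} of the true SEM. When $L$ is empty, the margin is the true SEM itself.

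\citet{PetersBuhlmann2014} prove that a DAG is identifiable from $\Sigma$ when the errors are independent and have equal variances, and \citet{WuDrton2023} characterize equivalent DAGs under a given partition. \citet{Drton2023} keep the errors independent, allow cycles, and give sufficient conditions for distinguishing two simple directed graphs. For dependent errors, \citet{Pena2018a,Pena2018b} states that CGs are identifiable under equal variances; we return to this claim at the end of the section. \citet{WangBhattacharyya2021} identify AMP CGs when the chain components are known or satisfy determinantal inequalities, and \citet{Zhao2023} do so under a sparse plus low rank condition. With unrestricted variances, \citet{Asiaee2026} show that the sparsest acyclic representations recover the algebraic equivalence class of a graph with a finite-to-one parametrization, even when bows are allowed. Our work differs from all of these in that we recover the equations themselves while restricting neither the true graph nor the fitted one.

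The idea is as follows. Every model is invariant under changes of sign of the variables. If the number of fits is odd, then one of them, seen as a function of the true parameters, must commute with all the sign changes. Equal variances keep this fit bounded as the true parameters are sent to zero one after another. We can thus remove all the true edges but one, and a single edge can be recognized directly. The fixed point step adapts the going up and going down theorems of \citet{ReichsteinYoussin2000} and \citet{KollarSzabo1999}. Algebraically independent parameters and counting modulo two are also used in rigidity theory \citep{Gortler2010}.

We need two auxiliary results. The first lets us count real solutions algebraically, even when there are infinitely many complex ones. Let $Y \subseteq K^n$ be a Zariski locally closed set, where $K$ is an algebraically closed field of characteristic zero. Let $Y_0=Y$, and let $Y_{r+1}$ be the singular locus of $Y_r$, always with the reduced structure. The dimension drops at each step. So the set
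\[
\core(Y)=\{y : y \text{ is an isolated point of some } Y_r\}
\]
is finite. It is clearly preserved by isomorphisms of varieties.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] Let $\iota: K \ra K'$ be an embedding of algebraically closed fields, and let $Y'$ be the set over $K'$ obtained by applying $\iota$ to the coefficients of the conditions that define $Y$. Then, $\core(Y')=\iota(\core(Y))$.
\item[(b)] Let $Y \subseteq \C^n$ be defined by real polynomials and have finitely many real points. Then, their number has the same parity as $|\core(Y)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Irreducible components, their dimensions and singular loci are all preserved under an extension of algebraically closed fields. The isolated points are the components of dimension zero.

(b) Every $Y_r$ is invariant under complex conjugation, and hence defined over $\R$. Let $y$ be a real point of $Y$, and let $r$ be the largest index such that $y \in Y_r$. Then, $Y_r$ is nonsingular at $y$. By the implicit function theorem, the real points of $Y_r$ near $y$ form a manifold whose dimension is that of $Y_r$ at $y$. This dimension must be zero, and so $y \in \core(Y)$. The non-real points of $\core(Y)$ come in conjugate pairs.
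\end{proof}

Now, fix a model $M=(G,\Pi)$. Given a symmetric $p \times p$ matrix $S$ over an algebraically closed field, let $Y(S)$ be the set of matrices $B$ over that field such that (i) $B$ is supported on the directed edges of $G$, (ii) $\det(I-B) \neq 0$, and (iii) the matrix
\[
\Omega=(I-B)S(I-B)^T
\]
has equal diagonal entries within each block of $\Pi$, and has zero $(j,k)$ cofactor (concentration reading) or zero $(j,k)$ entry (covariance reading) for every edge $j-k$ missing from $G$. The fits of $M$ to $\Sigma$ correspond one to one to the real points of $Y(\Sigma)$. Moreover, if $D$ is diagonal with entries $\pm 1$, then
\begin{equation}\label{eq:signs}
Y(DSD)=D\,Y(S)\,D,
\end{equation}
because replacing $(B,S)$ with $(DBD,DSD)$ replaces $\Omega$ with $D\Omega D$.

Assume that the true SEM is generic. We next turn its edge parameters into indeterminates. Number the edges of $G_0$ as $1,\ldots,m$ in any order, and let $\theta_1,\ldots,\theta_m$ be their parameters. For $h \geq 1$, consider the field of iterated Laurent series
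\[
F_h=\C((u_1))((u_2))\cdots((u_m)), \qquad u_e=t_e^{1/h}.
\]
The union $\overline{F}$ of these fields is an algebraic closure of $F_1$.\footnote{This is the Newton-Puiseux theorem applied $m$ times: in characteristic zero, every finite extension of $F((t))$ embeds in $F'((t^{1/h}))$ for some $h$ and some finite extension $F'$ of $F$.} Let $K \subset \C$ be the algebraic closure of the field generated by the $\sigma_j$ and the $\theta_e$. By genericity, there is an embedding $\iota: K \ra \overline{F}$ such that $\iota(\sigma_j)=\sigma_j$ and $\iota(\theta_e)=t_e$. From now on, let
\[
S=\iota(\Sigma).
\]
Thus, $S$ is given by the same formula as $\Sigma$ with $t_e$ in place of $\theta_e$. Each square root in Equation \ref{eq:omega} becomes a real power series with constant term $\pm 1$. The matrices $I-B^0$ and $I-T$ become matrices with constant term $I$. Therefore, the entries of $S$ are power series in $t_1,\ldots,t_m$ with real coefficients, and the constant term of $S$ is $\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$.

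For $d \in \{\pm 1\}^X$, let $D=\mathrm{diag}(d)$, and set $d_j=1$ for every hidden $j$. For an edge $e$ between $j$ and $k$, let $d(e)=d_jd_k$. Substituting $d(e)t_e$ for every $t_e$ multiplies the $(j,k)$ entries of $\iota(B^0)$, $\iota(T)$ and $\iota(W)$ by $d_jd_k$. It fixes each square root, because it fixes its square and its constant term. Hence,
\begin{equation}\label{eq:equivariance}
S(d(1)t_1,\ldots,d(m)t_m)=D\,S(t_1,\ldots,t_m)\,D.
\end{equation}
Given $h$, let $2^a$ be the largest power of two that divides $h$, and define the abelian group
\[
\Gamma_h=\{(d,\zeta) \in \{\pm 1\}^X \times \C^m : \zeta_e^{2^{a+1}}=1 \text{ and } \zeta_e^h=d(e) \text{ for all } e\}.
\]
Its order is a power of two. Every $d$ occurs in $\Gamma_h$: take $\zeta_e=1$ if $d(e)=1$, and a primitive $2^{a+1}$-th root of unity otherwise. For $\alpha \in \mathbb{Z}^m$, we write $u^\alpha=\prod_e u_e^{\alpha_e}$, and likewise $\zeta^\alpha$.

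\begin{lemma}\label{lem:fixed}
Let the true SEM be generic, and let $M$ have a finite and odd number of fits to $\Sigma$. Then, for any numbering of the edges of $G_0$, there are an integer $h$ and a matrix $B \in Y(S)$ such that the entries of $A=I-B$ are series in $F_h$ with real coefficients, and
\begin{equation}\label{eq:weights}
\text{if } u^\alpha \text{ occurs in } A_{jk}, \text{ then } \zeta^\alpha=d_jd_k \text{ for all } (d,\zeta) \in \Gamma_h.
\end{equation}
\end{lemma}

\begin{proof}
The core of $Y(\Sigma)$ over $\C$ has odd size by Lemma \ref{lem:core}(b). Applying Lemma \ref{lem:core}(a) to the inclusion $K \subset \C$ and to $\iota$, we see that the core $\mathcal{C}$ of $Y(S)$ over $\overline{F}$ has odd size too. Choose $h$ so that all the matrices in $\mathcal{C}$ have entries in $F_h$.

For $(d,\zeta) \in \Gamma_h$, let $g_\zeta$ be the automorphism of $F_h$ that multiplies the coefficient of each $u^\alpha$ by $\zeta^\alpha$. Let $\kappa$ be the automorphism that conjugates all the coefficients. These automorphisms extend to $\overline{F}$. We have $\kappa(S)=S$, and $g_\zeta(S)=DSD$ by Equation \ref{eq:equivariance}. By Lemma \ref{lem:core}(a) and Equation \ref{eq:signs}, the maps
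\[
B \mapsto D\,g_\zeta(B)\,D \qquad \text{and} \qquad B \mapsto \kappa(B)
\]
permute $\mathcal{C}$. The former maps define an action of $\Gamma_h$. The latter is an involution that normalizes this action, since $\kappa g_\zeta \kappa=g_{\zeta^{-1}}$. So they generate a group whose order is a power of two. Its orbits have size one or even size. As $|\mathcal{C}|$ is odd, some $B \in \mathcal{C}$ is fixed. Being fixed by $\kappa$ means having real coefficients, and being fixed by $\Gamma_h$ means that Equation \ref{eq:weights} holds.
\end{proof}

We can now prove our main result. Note that it assumes nothing about the true graph or the true error variances.

\begin{theorem}\label{the:main}
Let $\Sigma$ be generated by a generic SEM, and let $M$ be any model with a finite and odd number of fits to $\Sigma$. Then, no hidden variable is a parent of an observed one, and the margin of the true SEM is one of the fits. In particular, if $M$ has exactly one fit, then it is the margin of the true SEM.
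\end{theorem}

\begin{proof}
Order the exponents $\alpha \in \mathbb{Z}^m$ lexicographically, comparing $\alpha_m$ first and $\alpha_1$ last. Every non-zero $f \in F_h$ has a least exponent $v(f)$. Let $v(0)=\infty$. The set $\mathcal{O}=\{f : v(f) \geq 0\}$ is a ring that contains the entries of $S$. For $0 \leq r \leq m$, let $\pi_r$ delete from a series every monomial that involves one of $u_{r+1},\ldots,u_m$. This is a ring homomorphism on $\mathcal{O}$. Indeed, the tails $(\alpha_{r+1},\ldots,\alpha_m)$ of non-negative exponents are non-negative, and so two of them add up to zero only if both are zero.

Take $A$ from Lemma \ref{lem:fixed}, and let $\Omega=ASA^T$. Steps 1 and 2 hold for any numbering of the edges.

\emph{Step 1: The entries of $A$ are in $\mathcal{O}$.} Let $\mu_j=\min_k v(A_{jk})$. Note that $\mu_j \leq 0$ because $A_{jj}=1$. The series $u^{-\mu_j}A_{jk}$ are in $\mathcal{O}$, and their constant terms $c_k$ are real and not all zero. So $u^{-2\mu_j}\Omega_{jj}$ is in $\mathcal{O}$ and has constant term $\sum_k c_k^2\sigma_k^2>0$. That is, $v(\Omega_{jj})=2\mu_j$. Therefore, $\mu_j$ takes a single value $\mu$ on each block of $\Pi$.

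Assume to the contrary that $\mu<0$ for some block. Then, for each $j$ in the block, $u^\mu$ occurs in $A_{jk(j)}$ for some $k(j) \neq j$. By Equation \ref{eq:weights}, $d_jd_{k(j)}=\zeta^\mu$ for all $(d,\zeta) \in \Gamma_h$. Since every $d$ occurs in $\Gamma_h$, the function $d \mapsto d_jd_{k(j)}$ is the same for all $j$ in the block, and hence so is the unordered pair $\{j,k(j)\}$. This pair then contains the whole block, which has at least three elements. We have reached a contradiction.

\emph{Step 2: The true error variances are equal within each block.} By Equation \ref{eq:weights} with $\alpha=0$, no off-diagonal entry of $A$ has a constant term. So $\pi_0(A)=I$ and $\pi_0(\Omega_{jj})=\sigma_j^2$. The claim follows because $\Omega_{jj}$ is the same for all $j$ in a block.

\emph{Step 3: Isolating one connection.} We call a set of edges of $G_0$ a \emph{connection} between two distinct nodes $i$ and $j$ if it is
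\begin{itemize}
\item a single edge $j \ra i$ with $i$ observed and $j$ observed or hidden, or
\item a single edge $i-j$ with $i$ and $j$ observed, or
\item under the concentration reading only, an undirected path between observed nodes $i$ and $j$ whose inner nodes are distinct and hidden.
\end{itemize}
Fix a connection. Number the edges of $G_0$ so that the connection consists of the edges $1,\ldots,r$, and take $A$ for this numbering. Let a bar denote the image under $\pi_r$. Thus, $\bar{\Omega}=\bar{A}\bar{S}\bar{A}^T$, and $\bar{S}$ results from $S$ by setting to zero the parameters of all the edges outside the connection.

Let $k \notin \{i,j\}$ be observed. No edge of the connection touches $k$. So $\bar{S}_{kk}=\sigma_k^2$, and the other entries in row and column $k$ of $\bar{S}$ are zero. Let $d$ have the entry $-1$ at $k$ only. Then, there is $(d,\zeta) \in \Gamma_h$ with $\zeta_1=\cdots=\zeta_r=1$. By Equation \ref{eq:weights}, no monomial in $u_1,\ldots,u_r$ alone occurs in an off-diagonal entry in row or column $k$ of $A$. So these entries are zero in $\bar{A}$. It follows that $\bar{\Omega}_{kk}=\sigma_k^2$, and that the other entries in row and column $k$ of $\bar{\Omega}$ are zero. Every block contains a node $k \notin \{i,j\}$. By Step 2, we conclude that
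\begin{equation}\label{eq:diag}
\bar{\Omega}_{ll}=\sigma_l^2 \quad \text{for every observed } l.
\end{equation}

\emph{Step 4: If the connection is $j \ra i$, then $j$ is observed and $j \ra i$ is in $G$.} Otherwise, row $i$ of $\bar{A}$ has no non-zero off-diagonal entry. Then $\bar{\Omega}_{ii}=\bar{S}_{ii}=\sigma_i^2+t_1^2\sigma_j^2$, which contradicts Equation \ref{eq:diag}.

\emph{Step 5: If the connection is undirected, then $i-j$ is in $G$.} By Equation \ref{eq:omega}, we have $\bar{S}_{ii}=\sigma_i^2$, $\bar{S}_{jj}=\sigma_j^2$ and $\bar{S}_{ij}=\sigma_i\sigma_j\rho$, where $\rho$ is a power series whose term of lowest degree is $\pm t_1 \cdots t_r$. Let $x=-\bar{A}_{ij}\sigma_j/\sigma_i$ and $y=-\bar{A}_{ji}\sigma_i/\sigma_j$. Then
\[
\bar{\Omega}_{ii}=\sigma_i^2(1-2x\rho+x^2), \qquad
\bar{\Omega}_{jj}=\sigma_j^2(1-2y\rho+y^2), \qquad
\bar{\Omega}_{ij}=\sigma_i\sigma_j(\rho-x-y+xy\rho).
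\]
Equation \ref{eq:diag} gives $x,y \in \{0,2\rho\}$. So $\bar{\Omega}_{ij}/(\sigma_i\sigma_j)$ is $\rho$, $-\rho$ or $\rho(4\rho^2-3)$, and none of these series is zero. By Step 3, the $(i,j)$ cofactor of $\bar{\Omega}$ is $-\bar{\Omega}_{ij}\prod_{k \in X \setminus \{i,j\}}\sigma_k^2$, which is not zero either. Hence, neither the $(i,j)$ entry nor the $(i,j)$ cofactor of $\Omega$ is zero. Since $B \in Y(S)$, the edge $i-j$ is in $G$.

\emph{Step 6: The margin is a fit.} By Step 4, the margin exists and its directed edges are in $G$. By Step 2, its error variances are equal within each block. Suppose that $i-j$ is not in $G$. By Step 5, there is no undirected connection between $i$ and $j$. Under the covariance reading, this means that $\Omega^0_{ij}=0$. Under the concentration reading, let $P=(\Omega^0)^{-1}$ and recall that
\begin{equation}\label{eq:schur}
(\Omega^0_{XX})^{-1}=P_{XX}-P_{XL}P_{LL}^{-1}P_{LX}.
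\end{equation}
The matrix $P_{LL}^{-1}$ is block diagonal, with one block for each connected component of the undirected graph that $G_0$ induces on $L$. So the $(i,j)$ entry in Equation \ref{eq:schur} is zero. In both cases, the margin belongs to $M$.
\end{proof}

Fix $G_0$ and the true error variances. The edge parameters for which the conclusion of the theorem fails form a semialgebraic set, which we have shown to be null. Therefore, they lie in the zero set of a single non-zero polynomial, and algebraic independence is only a convenient way of avoiding it.

As an illustration, take the instrumental variable graph with edges $X_1 \ra X_2 \ra X_3$ and $X_2 - X_3$. With unrestricted error variances, it fits every $\Sigma$ with $\Sigma_{12} \neq 0$ exactly once, and so the fit says nothing about the true graph. If the three fitted error variances turn out to be equal, then Theorem \ref{the:main} says that the fitted equations are the true ones. In particular, $X_1$ is a valid instrument. Neither this nor the equality of the true variances has to be assumed.

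If each error variance of a SEM over $X$ is shared by at least three variables, then we define its \emph{own model} as its graph together with the partition of $X$ by error variance. A SEM that is not the only fit of its own model cannot be recovered from $\Sigma$ even when that model is known. The following corollary shows that there is no other obstacle.

\begin{corollary}\label{cor:iff}
Let $\Sigma$ be generated by a generic SEM. Then, some model has exactly one fit to $\Sigma$ if and only if the margin exists, has an own model, and is the only fit of that model. In this case, the margin is identifiable from $\Sigma$ alone, as the fit of any model with exactly one fit.
\end{corollary}

\begin{proof}
The if part is immediate. Conversely, let $M=(G,\Pi)$ have exactly one fit. It is the margin by Theorem \ref{the:main}. So the graph of the margin is a subgraph of $G$, and its classes of equal error variances are unions of blocks of $\Pi$. Thus, its own model is defined, and every fit of that model is a fit of $M$.
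\end{proof}

\begin{corollary}\label{cor:amp}
Under the concentration reading, let $\Sigma$ be generated by a generic SEM. If $\Sigma$ is the covariance matrix of a SEM with equal error variances whose graph is bow-free and acyclic, then this SEM is the margin of the true one. In particular, generic SEMs with equal error variances on AMP CGs are identifiable.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:examples}(b) and Theorem \ref{the:main}.
\end{proof}

We now show that an identified true model can also be recognized as the smallest one that fits. Let $\phi_M$ map the free parameters of $M$ to the covariance matrix, let $V_M$ be its image, and let $\dim M$ be the dimension of $V_M$. This is the maximal rank of the Jacobian of $\phi_M$, and so $\dim M \leq q(M)$. Call a set \emph{definable} if it is semialgebraic and described by polynomials with rational coefficients. We use the following standard facts \citep{Bochnak1998}. The closure $\cl(Z)$ of a definable set $Z$ is definable, and so are its images and preimages under $\phi_M$. If $Z$ is not empty, then $\dim(\cl(Z) \setminus Z)<\dim Z$. Semialgebraic maps do not raise the dimension, and injective ones preserve it. A definable set with empty interior lies in the zero set of a non-zero rational polynomial. In particular, $\dim M=q(M)$ whenever $M$ is identified.

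\begin{theorem}\label{the:smallest}
Let $M_0$ be a model and $\Sigma=\phi_{M_0}(\theta)$, where the coordinates of $\theta$ are algebraically independent over $\Q$. Let $M$ be a model such that $\Sigma \in \cl(V_M)$ and $\dim M \leq \dim M_0$. If at least one of $M_0$ and $M$ is identified, then $M=M_0$. In particular, if $M_0$ is identified, then every other model that fits $\Sigma$ has strictly more free parameters.
\end{theorem}

\begin{proof}
Let $s=\dim M_0$. We first note that $\Sigma$ is in no definable set $Z$ of dimension less than $s$. If $\Sigma \in Z$, then the definable set $\phi_{M_0}^{-1}(Z)$ contains $\theta$, and so it has non-empty interior. After multiplication by a power of $\det(I-B)$, the minors of the Jacobian of $\phi_{M_0}$ are analytic on a convex set of parameters. So the Jacobian has rank $s$ on a dense set, and thus $\dim Z \geq s$. Applying this to $\cl(V_M)$ and to $\cl(V_M) \setminus V_M$, we obtain that $\dim M=s$ and $\Sigma \in V_M$.

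We also note that a SEM of a model $M'$ with algebraically independent free parameters is generic, and that $M'$ is its own model. If this SEM also belongs to a model $M''$, then $M''$ has all the edges of $M'$ and its partition refines that of $M'$. Then $q(M') \leq q(M'')$, with equality only if $M'=M''$.

Suppose that $M$ is identified, so that $q(M)=s$. The parameters of $M$ that are not the only fit to their covariance matrix form a null definable set. Its image has dimension less than $s$, and so it does not contain $\Sigma$. Hence, $M$ has exactly one fit to $\Sigma$, and the true SEM belongs to $M$ by Theorem \ref{the:main}. Thus, $q(M_0) \leq q(M)=s \leq q(M_0)$ and $M=M_0$.

Suppose now that $M_0$ is identified, so that $q(M_0)=s$. Let $U$ be the definable set of matrices to which $M_0$ has exactly one fit. As in the previous paragraph, $\Sigma \in U$. Let $Z=V_M \setminus U$. Then, $\Sigma$ is neither in $Z$ nor in $\cl(Z) \setminus Z$, which has dimension less than $s$. Since $\Sigma \in V_M$, the parameters of $M$ whose covariance matrix is outside $\cl(Z)$ form a non-empty open set. Choose in it a point $\theta'$ with algebraically independent coordinates. Then, $\phi_M(\theta') \in U$. We apply Theorem \ref{the:main} with $\theta'$ as the true SEM and $M_0$ as the model, and obtain that this SEM belongs to $M_0$. Thus, $q(M) \leq q(M_0)=s \leq q(M)$ and $M=M_0$.
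\end{proof}

We end this section with an example that shows the limits of the two theorems. Consider the AMP CG $X_1 \ra X_3 - X_2$ with unit error variances, coefficient $b$ and error correlation $\tau$. Then
\[
\Sigma=\begin{pmatrix} 1&0&b\\ 0&1&\tau\\ b&\tau&1+b^2 \end{pmatrix}.
\]
Let $M$ have a single block, the edge $X_2 \ra X_3$, and all three undirected edges. This model is wrong, as it lacks $X_1 \ra X_3$. Its fits correspond to the real roots $c=\beta_{32}$ of
\[
c^2-2\tau c+b^2=0.
\]
There are two if $|\tau|>|b|$ and none if $|\tau|<|b|$, in agreement with Theorem \ref{the:main}.

First, the example shows that two fits are already too many. Let $|\tau|>|b|$, and perturb the true SEM generically within the model $M_0$ that has a single block, the edge $X_1 \ra X_3$, and all three undirected edges. Then, $M$ still fits. Both $M$ and $M_0$ have dimension five, and neither has more than two fits to any matrix. So Theorem \ref{the:smallest} fails for models that are only identified up to two values.

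Second, genericity cannot be replaced with faithfulness. Let $b=\tau \neq 0$. Then, the only root is $c=\tau$, and the corresponding fit has $\Omega_{12}=\Omega_{23}=0$ and $\Omega_{13}=\tau$. It is a SEM with unit error variances on the AMP CG $X_1 - X_3 \la X_2$. The only independence in $\Sigma$ is the marginal independence of $X_1$ and $X_2$, and so the distribution is faithful to both CGs. \citet[Theorem 1]{Pena2018a} assumes random parameters, but the proof uses them only through faithfulness, and compares only CGs that are one split or merging apart. The two CGs above are a split and a merging apart. Hence, that argument is not sufficient. Corollary \ref{cor:amp} shows that its conclusion nevertheless holds with probability 1.

\section{SCORE-BASED AND GREEDY SEARCH}

\citet{Pena2018a} leaves open the construction of a consistent penalized likelihood score for AMP CGs with equal error variances. Theorem \ref{the:smallest} yields such a score for all mixed graphs, by the usual argument for information criteria \citep{Haughton1988}. Let $\ell_n$ be the Gaussian log-likelihood of $n$ independent observations. Let $\hat{M}_n$ maximize
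\[
\sup_{\Sigma' \in V_M} \ell_n(\Sigma') - \lambda_n \dim M
\]
over all the models $M$, where $\lambda_n \ra \infty$ and $\lambda_n/n \ra 0$, e.g. $\lambda_n=\frac{1}{2}\log n$. Note that the partition is selected along with the graph.

\begin{theorem}\label{the:score}
Let the data be generated by a SEM that belongs to a model $M_0$. The following hold for almost all values of its free parameters.
\begin{enumerate}
\item[(a)] If $M_0$ is identified, then $\hat{M}_n=M_0$ with probability tending to 1. This remains true if $\dim M$ is replaced with $q(M)$ in the penalty.
\item[(b)] If $M_0$ is not identified, then $\hat{M}_n$ is not identified with probability tending to 1.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the free parameters are algebraically independent over $\Q$. Let $\hat{\Sigma}$ be the matrix of sample second moments. Then $\ell_n(\hat{\Sigma})-\ell_n(\Sigma')=n\,KL(\hat{\Sigma},\Sigma')$, where $KL$ is the Kullback-Leibler divergence between centered Gaussian distributions. So $\hat{M}_n$ minimizes $\Delta_n(M)+\lambda_n\dim M$, where
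\[
\Delta_n(M)=n\inf_{\Sigma' \in V_M} KL(\hat{\Sigma},\Sigma') \geq 0.
\]
Note that $\Delta_n(M_0) \leq n\,KL(\hat{\Sigma},\Sigma)$ is bounded in probability. Since $\lambda_n \ra \infty$, every model of dimension greater than $\dim M_0$ loses to $M_0$ with probability tending to 1. So does every model with $\Sigma \notin \cl(V_M)$. Indeed, $\Sigma_n \ra \Sigma$ and $KL(\Sigma_n,\Sigma_n') \ra 0$ imply that $\Sigma_n' \ra \Sigma$. Thus, for such a model, $\Delta_n(M)/n$ is bounded away from zero when $\hat{\Sigma}$ is close to $\Sigma$, whereas $\lambda_n/n \ra 0$.

There are finitely many models. So, with probability tending to 1, $\Sigma \in \cl(V_{\hat{M}_n})$ and $\dim \hat{M}_n \leq \dim M_0$. Both parts now follow from Theorem \ref{the:smallest}. With the penalty $q(M)$ and $M_0$ identified, the same argument gives $\dim \hat{M}_n \leq q(\hat{M}_n) \leq q(M_0)=\dim M_0$.
\end{proof}

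Therefore, there is no need to assume that the true model is identified. It suffices to check the selected one, because the probability of selecting a model that is both identified and wrong tends to zero.

Theorem \ref{the:main} also applies to subsets of $X$, since we may regard the remaining variables as hidden. For AMP CGs, this gives a greedy search that cannot get trapped. It resembles the top-down procedure of \citet{Chen2019} for DAGs. Call a set $R \subseteq X$ with $|R| \geq 3$ \emph{accepted} if $\Sigma_{RR}$ is the covariance matrix of a SEM with equal error variances on some AMP CG over $R$.

\begin{corollary}\label{cor:greedy}
Let $\Sigma$ be generated by a generic SEM with equal error variances on an AMP CG $G_0$ over $X$. Then, a set $R$ with $|R| \geq 3$ is accepted if and only if it contains the parents of all its nodes. Moreover, the accepting SEM consists of the true equations for $R$.
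\end{corollary}

\begin{proof}
The only if part and the last claim follow from Corollary \ref{cor:amp}, with $X \setminus R$ hidden. Conversely, if $R$ contains the parents of its nodes, then the margin over $R$ exists. Its directed edges are edges of $G_0$, and its undirected edges lie within the chain components of $G_0$ by Equation \ref{eq:schur}. So its graph is a CG.
\end{proof}

Thus, we can start from any accepted triple and add one node at a time, keeping the set accepted. A topological order of the directed edges shows that there is always a node to add, and no equation is ever revised. In an AMP CG, each error is independent of the parents of its node. So the new equation is the regression of the new node on a subset of the current set. A candidate $B$ over $R$ is tested by computing $(I-B)\Sigma_{RR}(I-B)^T$, and checking that its diagonal is constant and that the resulting graph is a CG. If no node has more than $c \geq 1$ parents, then $O(p^{c+2})$ tests recover the true SEM from $\Sigma$, whatever the size of the chain components.

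Some questions remain. We use blocks of size three in Steps 1 and 3 of Theorem \ref{the:main}, and we do not know whether blocks of size two suffice, as they do for DAGs \citep{WuDrton2023}. Moreover, Theorem \ref{the:score} is a pointwise result about the global maximizer of the score. The example at the end of the previous section shows that a uniform guarantee needs more than a strong form of faithfulness. It would be interesting to find the right condition.

\end{document}
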